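# The Sharp Count Threshold for Efficiency of Maximum Likelihood Reconstruction in Idealized Emission Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum likelihood was introduced into emission tomography to make better use of the counts than convolution backprojection does. We determine how many counts it needs in order to be statistically efficient for smoothly weighted regional totals. The setting is a disk divided into boxes of side $1/k$, with exactly observed lines and with box means given by a fixed smooth positive density $f$. The expected count $n$ lies between an arbitrarily small fixed multiple of $k^3\log k$ and a power of $k$.**

**Let $\nu$ be the expected number of negative boxes in the best linear reconstruction, computed by the normal approximation. We show that the nonnegative maximum likelihood image attains the Cramér–Rao bound asymptotically, for every smooth weight, if and only if $\nu=o(\sqrt n)$. The transition occurs at**

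$$n=M\,k^3\log k,$$

**where $M$ is an explicit constant depending on $f$. Above the threshold, maximum likelihood is asymptotically at least as accurate as convolution backprojection. At any fixed fraction of the threshold it is worse, for a suitable weight, by a power of $n$. Both statements follow from one expansion of the error, which holds throughout the transition.**

## I. INTRODUCTION

In positron emission tomography, each detected count reveals a line through an emission point, with uniformly distributed direction. Shepp and Vardi [1] divided the object into boxes and proposed to estimate the box means by maximizing the Poisson likelihood. Their EM iteration converges to a maximizer [1], [2]. The statistical case for this estimate is its efficiency. The classical efficiency theorem, however, keeps the number of boxes fixed, and then no box is estimated as zero once the count is large. In practice there are many boxes and the nonnegativity constraint is active. We ask how fine the boxes can be before efficiency is lost.

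We use the box model of [1] with the ideal detector of [3]. Let $\Omega$ be the open unit disk. A line $l=(r,\theta)$ is the set $x\cdot\omega=r$, where $\omega=(\cos\theta,\sin\theta)$, $|r|<1$ and $0\le\theta<\pi$. Put $dl=dr\,d\theta/\pi$. Write $Kf(l)$ for the integral of $f$ along $l$, and

$$K^*w(x)=\frac1\pi\int_0^\pi w(x\cdot\omega,\theta)\,d\theta$$

for backprojection.

The boxes $b=1,\dots,B$ are the squares of a grid of mesh $1/k$ that lie in the disk. Each leftover fragment of a square is attached to the nearest whole one. Thus $B\sim\pi k^2$. Let $x_b$ be the center of the whole square in $b$.

Fix a strictly positive $f\in C^\infty(\bar\Omega)$ with integral one, and put $\lambda_b=\int_bf$. Emissions are uniform within each box, so a line emitted from $b$ has density $p_b=K1_b/|b|$. Let $p(l)$ be the vector with entries $p_b(l)$, and put

$$P\mu=\sum_b\mu_bp_b,\qquad g=P\lambda .$$

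The data are a Poisson process $N$ of lines with intensity $ng\,dl$, where $n$ is an integer. Set $Y=N/n$ and $d\tilde Y=dY-g\,dl$. The reconstruction $\hat\lambda$ is any maximizer of

$$\int\log(P\mu)\,dY-\sum_b\mu_b,\qquad \mu\ge0. \tag{1.1}$$

Throughout, for arbitrary fixed positive $c_0$ and $C_0$,

$$k\to\infty,\qquad c_0k^3\log k\le n\le k^{C_0}. \tag{1.2}$$

A *regional total* is $\psi\cdot\lambda=\sum\psi_b\lambda_b$, where $\psi\in C^\infty(\bar\Omega)$ and $\psi_b$ is the mean of $\psi$ over $b$. The value at a point of an image smoothed with a fixed smooth filter is an example. We show in Appendix I that there is a unique $\chi\in C^\infty(\bar\Omega)$ such that

$$K^*w=\psi,\qquad w=K(\chi f)/Kf. \tag{1.3}$$

Define the information matrix, its weighted version and its inverse by

$$G=\int\frac{pp^T}{g}\,dl,\qquad G^w=\int w\,\frac{pp^T}{g}\,dl,\qquad H=G^{-1}.$$

The Cramér–Rao bound for $\psi\cdot\lambda$ is $\psi^TH\psi/n$. Here $\psi^TH\psi$ is the squared norm, in $L^2(g\,dl)$, of the projection of $w$ on the functions $P\mu/g$. The vector $\phi_b=\chi(x_b)\lambda_b$ satisfies

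$$P\phi/g=w+O(1/k)\quad\text{uniformly}. \tag{1.4}$$

Hence $\psi^TH\psi\to\tau_\psi^2=\int w^2Kf\,dl$. We call $\hat\lambda$ *efficient* if, for every smooth $\psi$, the law of $\sqrt n\,\psi\cdot(\hat\lambda-\lambda)$ tends to $N(0,\tau_\psi^2)$.

Convolution backprojection estimates the same total by $\int w'\,dY$, where $w'$ is a fixed bounded solution of $K^*w'=\psi$. This estimate is unbiased for every $k$. Since $\int(w'-w)wKf\,dl=0$, its variance, multiplied by $n$, tends to

$$\tau_\psi^2+\int(w'-w)^2Kf\,dl. \tag{1.5}$$

Two quantities govern the comparison. With $\Phi$ the standard normal distribution function, put

$$\sigma_b^2=H_{bb}/n,\qquad z_b=\lambda_b/\sigma_b,\qquad q_b=\Phi(-z_b),\qquad \nu=\sum_bq_b. \tag{1.6}$$

Next, let $g_x(\xi)$ be the integral of $f$ along the line through $x$ perpendicular to $\xi$. Put $S(\xi)=\prod_{i=1}^2(\sin\pi\xi_i/\pi\xi_i)^2$ and

$$\Gamma_x(\xi)=\sum_{j\in\mathbb Z^2}\frac{S(\xi+j)}{\pi|\xi+j|\,g_x(\xi+j)},\qquad V(x)=\int_{[-\frac12,\frac12]^2}\frac{d\xi}{\Gamma_x(\xi)},\qquad M=\max_{\bar\Omega}\frac{V}{f^2}. \tag{1.7}$$

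**Theorem 1.** *In the model above, under (1.2):*

a) *$\hat\lambda$ is efficient if and only if $\nu=o(\sqrt n)$.*

b) *$\hat\lambda$ is efficient if $\liminf n/(k^3\log k)>M$.*

c) *There is a smooth $\psi$, depending only on $f$, such that if $n/(k^3\log k)\to c\in(0,M)$, then with probability tending to one*

$$\sqrt n\,\psi\cdot(\hat\lambda-\lambda)=-k^{(1-c/M)/2+o_P(1)}.$$

d) *$\hat\lambda$ is efficient if the number of boxes with $\hat\lambda_b=0$ is $o_P(\sqrt n)$.*

This follows from an expansion of the error. The number $\bar w_b=(HG^wH)_{bb}/H_{bb}$ appearing in it is a weighted average of the values of $w$.

**Theorem 2.** *In the same model, under (1.2), for every smooth $\psi$,*

$$\psi\cdot(\hat\lambda-\lambda)=\int w\,d\tilde Y+\frac1n\sum_bq_b\big(\chi(x_b)-\bar w_b\big)+o_P\Big(\frac1{\sqrt n}+\frac\nu n\Big). \tag{1.8}$$

Thus each box that would have been negative displaces, on average, a bounded number of counts. The displacements add up, and they overtake the counting noise when there are about $\sqrt n$ of them.

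For a uniform disk the maximum in (1.7) is at the center. Since $\sum_jS(\xi+j)=1$, we then have $M\ge2\pi^2\int|\xi|\,d\xi>7.5$. For the grid of [1], where $k=64$, this makes $Mk^3\log k$ greater than $8\times10^6$. The theorem is asymptotic, but this may be compared with the $10^7$ counts used there.

Efficient estimation of linear functionals, and its advantage over backprojection, were studied by Bickel and Ritov [4] and Kuruc [5], using estimators constructed for the purpose. O'Sullivan [6] compared likelihood and least squares by asymptotic approximation and simulation. Fessler [7] gave Taylor approximations for the mean and variance of penalized estimates. General increasing-dimension theory, such as Portnoy's [8], concerns interior maxima under conditions like $B^2=o(n)$. Our threshold is of order $B^{3/2}\log B$, and it is set by the constraint.

Departures from the Cramér–Rao bound at low counts have been observed numerically [9]. Pouchol and Verdier [10] explained why low-count maximizers are sparse. Han [11] found exact risks for constrained least squares with Gaussian random designs. We know of no earlier result that locates the boundary of efficiency for the estimate of [1].

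Shepp and Vardi expected the likelihood method to have its advantage at low counts. For regional totals of the fully converged image, in the range (1.2), the order is the reverse. This does not conflict with their experiments, in which the iteration was stopped early. We do not treat early stopping, detectors of finite width, or densities with zeros.

Section II studies the linear reconstruction. Section III repairs its negative entries to obtain a trial image. Section IV uses that image to identify the Kuhn–Tucker multipliers of $\hat\lambda$, and Section V proves the theorems. Some supporting proofs are deferred to two appendices.

## II. THE LINEAR RECONSTRUCTION

Put $L=\log k$ and $\eta=k/\sqrt n$. By passing to subsequences we may assume that $n/(k^3L)\to c\in(0,\infty]$. Set $\gamma=c/(2M)$ if $c<\infty$, and $\gamma=1$ otherwise. The letter $C$ denotes constants independent of $k$ and $n$. By (1.2),

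$$k\eta^2\sqrt L\to0,\qquad \eta^3\sqrt L=o(n^{-1/2}). \tag{2.1}$$

Let $\rho=\sqrt{1-r^2}$ be the half-length of a chord. Elementary geometry gives

$$g\asymp\rho,\quad p_b\le Ck,\quad \sum_bp_b\le Ck^2\rho,\quad |p|^2\le Ck^3\rho,\quad \int_{\rho\le t}p_b\,dl\le Ct. \tag{2.2}$$

Call a line *short* if $\rho\le\rho_0$, where

$$\rho_0=k^{1/2-\delta}n^{-1/3},\qquad\delta=\min(\gamma,1)/5.$$

Then $k\rho_0^2\to0$ and $\eta^2/\rho_0\le k^{-3/10}$.

Write $\int_0$ for integrals over short lines. *From now on, a plain integral over lines excludes the short ones, and $G$, $G^w$, $H$, $\bar w_b$ and the quantities (1.6) are defined accordingly.* Statements about "every count" also exclude short lines. We restore them in Section V.

We have $\int\rho^{-1}dl\le C$ and $\int\rho^{-2}dl\le CL$, and (2.2) gives $G_{bb}\le CkL$. For boxes in a fixed compact subset of $\Omega$, bounding the measure of the lines that meet both gives

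$$G_{bb'}\le Ck/(1+k|x_b-x_{b'}|). \tag{2.3}$$

The scale of the bias will be

$$T=(k^{3/2}+\nu)/n.$$

A quantity is *negligible* if it is $O_P(k^{-t}T)$ for some $t>0$. Examples are $\eta^4L^C$, $kL^C/n$, $\int_0g\,dl$ and $\int_0dY$. For a vector $\mu$, write $|\mu|$ for its Euclidean norm, and put

$$[\mu]=P\mu/g,\qquad \|\mu\|_G^2=\int[\mu]^2g\,dl,\qquad \|\mu\|_*^2=\int(P\mu)^2dl .$$

**Lemma 1.** *For each $\mu$ there is a function $\zeta_\mu$ on lines such that*

$$\Big(\int+\int_0\Big)\zeta_\mu p_b\,dl=\mu_b,\qquad\Big(\int+\int_0\Big)\zeta_\mu^2\,dl\le\frac Ck|\mu|^2,\qquad|\zeta_\mu|\le Ck\max_b|\mu_b|.$$

*Moreover,*

$$k|\mu|^2\le C\|\mu\|_*^2\le C'\|\mu\|_G^2,\qquad\|H\|\le C/k,\qquad[\mu]^2\le Ck^2\|\mu\|_*^2/\rho. \tag{2.4}$$

*Proof.* Let $\beta_b$ be a fixed smooth bump, rescaled to the whole square of $b$ and normalized to have mean one over $b$. Put $\beta=\sum\mu_b\beta_b$ and $\zeta_\mu=\pi\Lambda K\beta$, where $\Lambda$ is the ramp filter in $r$. The inversion formula $K^*\zeta_\mu=\beta$ gives the first claim. The Fourier slice theorem gives the second, since

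$$\int|\xi||\hat\beta|^2d\xi\le C\|\beta\|_2\|\nabla\beta\|_2\le C|\mu|^2/k .$$

The third follows by summing $|\Lambda K\beta_b(l)|\le C(1+k\operatorname{dist}(x_b,l))^{-2}$.

Pairing $\zeta_\mu$ with $P\mu$ shows that the integral of $(P\mu)^2$ over all lines is at least $k|\mu|^2/C$. By (2.2), the short lines contribute at most

$$Ck^2\rho_0\sum_b\mu_b^2\int_0p_b\,dl\le Ck^2\rho_0^2|\mu|^2=o(k)|\mu|^2 .$$

Together with (2.2), this proves (2.4). ∎

An *edge box* is one that meets $\{|x|\ge1-L/k\}$. There are $O(kL)$ of them, and short lines meet no other box. The next lemma is proved in Appendix I.

**Lemma 2.** *The function $V$ is positive and continuous in $\Omega$. There are $r_0<1$ and $M'<M$, depending only on $f$, such that $V/f^2$ attains $M$ in $|x|<r_0$ and:*

a) *$kH_{bb}/f(x_b)^2\le M'+o(1)$, uniformly over nonedge boxes with $|x_b|>r_0$.*

b) *$kH_{bb}=V(x_b)+o(1)$, uniformly over $|x_b|\le r_0$.*

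c) *For each $\varepsilon\in(0,1)$ there is $R$ with the following property. For large $k$ and $|x_b|\le r_0$, there is a vector $d^b$, supported within $R$ grid steps of $b$, with $d^b_b=1$, $|d^b|\le C$ and $\|d^b\|_G^2\le(1+\varepsilon)/H_{bb}$.*

The score and the error of the best linear reconstruction are

$$Z=\int(p/g)\,d\tilde Y,\qquad X=HZ.$$

Let $\alpha=H^{1/2}p/g$, so that $\int\alpha\alpha^Tg\,dl=I$ and $|\alpha|^2\le Ck^2/\rho$. By a *linear statistic* we mean a vector $F=H^{1/2}\int\alpha'\,d\tilde Y$, where $\alpha'$ is deterministic, $\int\alpha'\alpha'^Tg\,dl\le CI$ and $|\alpha'|^2\le Ck^2/\rho$. The vector $X$ is one. Appendix II proves the following.

**Lemma 3.**

a) *With probability tending to one, for all $\mu$,*

$$\int[\mu]^2dY\le2\|\mu\|_G^2,\qquad\|\mu\|_*^2\le2\int g[\mu]^2dY.$$

b) *A linear statistic satisfies $\|F\|_G=O_P(\eta)$ and $\int[F]^4dY=O_P(\eta^4)$. With probability tending to one, $|F_b|\le C\lambda_b$ for all $b$, and $|[F]|\le L\eta/\sqrt\rho$ at every count.*

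c) *For a linear statistic $F$ and a bounded deterministic $w$, uniformly in $\mu$,*

$$\Big|\int w[F][\mu]\,d\tilde Y\Big|\le O_P(\eta^2\sqrt L)\,\|\mu\|_* .$$

d) *On an enlarged probability space there is $X^\circ\sim N(0,H/n)$ with $\mathbb E\|X-X^\circ\|_G^2\le C\eta^4\sqrt L$.*

We shall also use the standard moments of a double Poisson integral [12]. For a kernel $m$, the variable $\iint m\,d\tilde Y\,d\tilde Y$ has mean $n^{-1}\int m(l,l)g\,dl$ and variance at most

$$\frac2{n^2}\iint m(l,l')^2g(l)g(l')\,dl\,dl'+\frac1{n^3}\int m(l,l)^2g\,dl. \tag{2.5}$$

## III. CHOICE OF A TRIAL IMAGE

We construct an image and a vector of multipliers that nearly satisfy the optimality conditions. The device is similar in spirit to the primal–dual constructions of sparse regression [13].

If $c<\infty$, call $b$ a *core box* when $|x_b|\le r_0$. If $c=\infty$, there are no core boxes. A box that is neither core nor edge is *outer*. For $c<\infty$, Lemma 2 gives $H_{bb}\asymp1/k$ and $(2\gamma-o(1))L\le z_b^2\le CL$ on the core. It also gives

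$$q_*:=\max_{\rm core}q_b=k^{-\gamma+o(1)},\qquad\sum_{\rm core}q_b=k^{2-\gamma+o(1)}. \tag{3.1}$$

The lower bound in the sum comes from a small disk about a maximum of $V/f^2$.

Call a family of events *rare* if their probabilities are at most $k^{-\gamma-t}$ for some $t>0$. If one rare event is attached to each box, the number that occur, multiplied by $L^C/n$, is negligible. For a small fixed $\kappa>0$, the following events are rare:

- (R1) $\lambda_b+X^\circ_b\le\kappa\lambda_b$, for an outer box $b$.
- (R2) The same inequality at each of two given distinct core boxes.
- (R3) $\lambda_b+X_b^\circ\le-\varepsilon'\lambda_b$, for a core box $b$ and any fixed $\varepsilon'>0$.

Here (R1) follows from $M'<M$, or from $c=\infty$, and (R3) follows from (3.1). For (R2), a $2\times2$ principal submatrix of $H$ dominates the inverse of the corresponding submatrix of $G$. By (2.3) and (2.4), the correlation of two core coordinates is therefore at most $1-1/C$ in absolute value. The tail bound for their standardized sum then bounds the probability by

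$$\exp\{-(1-\kappa)^2(2\gamma-o(1))L/(2-1/C)\},$$

which is small enough if $\kappa$ is small.

Since $\|H\|\le C/k$, the Gaussian Poincaré inequality [14] reads

$$\operatorname{Var}Q(X^\circ)\le\frac C{nk}\,\mathbb E|\nabla Q|^2. \tag{3.2}$$

Likewise, a $1$-Lipschitz function of $X^\circ$ is sub-Gaussian with variance parameter $C/(nk)$.

Let $u_b=\max(-\lambda_b-X_b^\circ,0)$ on the core, and $u_b=0$ elsewhere. The trial multipliers and their centered effect on the image are

$$s_b^\circ=u_b/H_{bb},\qquad h=H(s^\circ-\mathbb Es^\circ).$$

Normal tail estimates give, on the core,

$$\mathbb Eu_b^2\le2\sigma_b^2q_b/z_b^2,\qquad\mathbb E\,\lambda_bs_b^\circ=(1+o(1))\,q_b/n. \tag{3.3}$$

Fix $\varepsilon\in(0,1)$ and put $U=\sum_bu_bd^b$, with $d^b$ from Lemma 2. The trial image is $a_b=\lambda_b$ on edge boxes and

$$a_b=\max(\lambda_b+X_b^\circ+U_b-t_b,\ m_b)$$

elsewhere. The floor $m_b$ is $0$ on core boxes and $\kappa\lambda_b/2$ on outer boxes. The constant $t_b$ is chosen so that $\mathbb Ea_b=\lambda_b$.

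At $t_b=0$ this expectation is $\lambda_b(1+O(k^{-t}))$ for some $t>0$. Its slope in $t_b$ is at most $-1/2$ for $|t_b|\le\lambda_b/4$. Hence $|t_b|\le Ck^{-t}\lambda_b$.

Let $A=\{b:a_b<\lambda_b/L\}$ and $A^+=\{b:a_b<\kappa\lambda_b/2\}$. Both lie in the core. Let $A_2$ consist of the boxes of $A^+$ that have a horizontal neighbor in $A^+$.

**Lemma 4.** *For large $k$, with $C$ independent of $\varepsilon$:*

a) *$\mathbb E\|h\|_G^2\le CT/L$ and $\mathbb E\|a-\lambda-X^\circ-h\|_G^2\le C\varepsilon T/L$.*

b) *$s^\circ\cdot a$ and $|A_2|/n$ are negligible, and $\mathbb E|A|\le CnT$.*

c) *With probability tending to one, every horizontal run of $A^+$ has length at most $2L$, and $|[a-\lambda]|+|[h]|\le L\eta/\sqrt\rho$ at every count.*

*Proof.* Choose $\varepsilon'$ in (R3) so small that $|U_b|\le\kappa\lambda_b/4$ outside a rare event. By (R1) and (R2), outside a rare event each nonedge box is in one of two states:

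1. $\lambda_b+X_b^\circ>\kappa\lambda_b$. Then $a_b>\kappa\lambda_b/2$, and the floor is inactive.
2. The box is in the core, $\lambda_b+X_b^\circ\le\kappa\lambda_b$, and $u_{b'}=0$ for all other $b'$ within $R$ steps. Then $a_b=((\lambda_b+X_b^\circ)_+-t_b)_+$.

Consider the centered vector $\Delta=a-\lambda-X^\circ-(U-\mathbb EU)$. Each $\Delta_b$ has bounded gradient and depends only on coordinates of $X^\circ$ within $R$ steps. The gradient vanishes in state 1. It vanishes almost surely in state 2 unless $0<\lambda_b+X_b^\circ<t_b$, which is rare. So (3.2) gives

$$\operatorname{Var}(\mu\cdot\Delta)\le\frac{C_\varepsilon}{nk}\sum_b\mu_b^2\,\mathbb P(\nabla\Delta_b\ne0).$$

Take $\mu=p(l)/\sqrt{g(l)}$ and integrate. Since $G_{bb}\le CkL$ and there are $O(kL)$ edge boxes, $\mathbb E\|\Delta\|_G^2$ is negligible.

Next, with $e_b$ the coordinate vectors,

$$U-\mathbb EU-h=\sum_b(u_b-\mathbb Eu_b)\,\tilde d^b,\qquad\tilde d^b=d^b-He_b/H_{bb}.$$

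We have $\|\tilde d^b\|_G^2=\|d^b\|_G^2-1/H_{bb}\le\varepsilon/H_{bb}$. By (3.3), the diagonal terms of the expected squared norm total at most $C\varepsilon T/L$.

For $b\neq b'$, Gaussian interpolation gives $\operatorname{Cov}(u_b,u_{b'})=(H_{bb'}/n)\int_0^1\pi_t\,dt$. Here $\pi_t$ is the probability that both $u$'s are positive when the correlation is multiplied by $t$. The bound for (R2) applies to every $\pi_t$. Also,

$$\tilde d^{b\,T}G\tilde d^{b'}=d^{b\,T}Gd^{b'}-\frac{d^b_{b'}}{H_{b'b'}}-\frac{d^{b'}_b}{H_{bb}}+\frac{H_{bb'}}{H_{bb}H_{b'b'}}.$$

By (2.3), the rows of this matrix have Euclidean norm at most $C_\varepsilon k\sqrt L$. The rows of $H$ have norm at most $C/k$. By Cauchy–Schwarz, the off-diagonal terms have a negligible sum. The same calculation with $He_b/H_{bb}$ in place of $\tilde d^b$ bounds $\mathbb E\|h\|_G^2$. This proves a).

Part b) is empty unless $c<\infty$. With probability tending to one, $|X_b^\circ|\le C\lambda_b$ for all $b$, and then

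$$\lambda_bs_b^\circ\le CL/n,\qquad a_b\le C_\varepsilon\lambda_b. \tag{3.4}$$

There are $O_P(\nu)$ boxes with $s_b^\circ>0$. Outside a rare event, such a box has $a_b\le|t_b|$. So $s^\circ\cdot a$ is negligible. Membership in $A_2$ is rare, by the two states and (R2). Outside a rare event, $b\in A$ implies $\lambda_b+X_b^\circ<2\lambda_b/L$. This has probability at most $Cq_b$, because $z_b^2\le CL$. This proves b).

For c), both $a-\lambda$ and $h$ are centered $C_\varepsilon$-Lipschitz functions of $X^\circ$. The sum of $a$ over $\lceil L\rceil$ consecutive boxes therefore falls below half its mean with probability at most $e^{-L^2/C_\varepsilon}$. On a fixed line, the asserted bound fails even with a factor $1/2$ with probability at most $Ce^{-L^2/C_\varepsilon}$, since $|p/g|^2\le Ck^3/\rho$.

With probability tending to one, no count has direction within $n^{-2}$ of a grid axis. On the remaining nonshort lines, $p/g$ is locally Lipschitz with constant $k^C$. A union bound over the runs and over a net of $k^{C'}$ lines finishes the proof. ∎

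We also need a small function on lines whose backprojection is $Z+s^\circ$. Put

$$\zeta=\zeta_{\mathbb Es^\circ},\qquad y^\circ=[X+h]+\zeta .$$

By construction,

$$\int[\mu]y^\circ g\,dl=(Z+s^\circ)\cdot\mu-\int_0\zeta[\mu]g\,dl. \tag{3.5}$$

**Lemma 5.** *We have $\sup|\zeta|\to0$, and $\int\zeta^2dY$ is negligible. The maximum of $|y^\circ|$ over the counts tends to zero in probability. Uniformly in $\mu$,*

$$\Big|\int[\mu]y^\circ\,d\tilde Y\Big|\le O_P(\eta^2\sqrt L)\,\|\mu\|_*. \tag{3.6}$$

The proof is in Appendix II.

## IV. THE KUHN–TUCKER MULTIPLIERS

The optimality conditions for (1.1), as in [1, Appendix I], are

$$s_b:=1-\Big(\int+\int_0\Big)\frac{p_b}{P\hat\lambda}\,dY\ge0,\qquad s_b\hat\lambda_b=0 .$$

Put $v=[\hat\lambda-\lambda]$ and $y=v/(1+v)$. Note that $1+v>0$ on every observed line. For every $\mu$, the definition of $s$ gives

$$\int[\mu]y\,dY=(Z+s)\cdot\mu+\int_0[\mu]\Big(\frac{dY}{1+v}-g\,dl\Big). \tag{4.1}$$

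Let $D=\hat\lambda-\lambda-X$ be the departure from the linear reconstruction, and put

$$J_0=\int_0\frac{dY}{1+v}+\int_0(1+v)g\,dl,\qquad J_1=\int\frac{[D]^2}{1+v}\,dY.$$

**Lemma 6.** *We have $J_0+J_1=O_P(T/L)$ and $\|D\|_*=O_P(\sqrt T+kT/L)$. Moreover,*

$$\sum_b\lambda_b|s_b-s_b^\circ|=o_P(T). \tag{4.2}$$

*Proof.* In this proof $k\to\infty$ with $\varepsilon$ fixed, and the constants implied by $O_P$ do not depend on $\varepsilon$. Subtracting (3.5) from (4.1) gives

$$\int[\mu](y-y^\circ)\,dY=(s-s^\circ)\cdot\mu-\int[\mu]y^\circ d\tilde Y+\int_0[\mu]\Big(\frac{dY}{1+v}-(1-\zeta)g\,dl\Big). \tag{4.3}$$

Let $v_a=[a-\lambda]$ and $y_a=v_a/(1+v_a)$. Define

$$\vartheta=(v-v_a)(y-y_a)=\frac{(v-v_a)^2}{(1+v)(1+v_a)},\qquad J=\int\vartheta\,dY.$$

With probability tending to one, $|v_a|\le1/2$ at every count. At the counts we then have

$$|v-v_a|+|y-y_a|\le C(\sqrt\vartheta+\vartheta). \tag{4.4}$$

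Since $|y_a-v_a|\le2v_a^2$, Lemmas 3a, 3d, 4a, 4c and 5 give

$$\int(y_a-y^\circ)^2dY=O_P(\varepsilon T/L),\qquad\max_{\rm counts}|y_a-y^\circ|=o_P(1). \tag{4.5}$$

First take $\mu=\hat\lambda-a$. Then $[\mu]^2\le C\vartheta(1+|[\mu]|)$, and $g|[\mu]|\le Ck\|\mu\|_*$ by (2.4). Lemma 3a gives $\|\mu\|_*^2\le CJ(1+k\|\mu\|_*)$, so

$$\|\hat\lambda-a\|_*\le C(\sqrt J+kJ). \tag{4.6}$$

In (4.3), complementary slackness gives $(s-s^\circ)\cdot\mu\le-s\cdot a+s^\circ\cdot a$. On short lines $[\mu]=v$, so the last term of (4.3) is at most $-J_0/2$ plus a negligible quantity. Using (4.4)–(4.6) and (3.6), we obtain

$$J+\tfrac12J_0+s\cdot a\le O_P\big(\sqrt{\varepsilon T/L}\big)\sqrt J+o_P(1)J+O_P(\eta^2\sqrt L)(\sqrt J+kJ)+\text{negligible}.$$

By (2.1), the multiples of $J$ on the right can be absorbed on the left. Hence

$$J+J_0+s\cdot a=O_P(\varepsilon T/L). \tag{4.7}$$

Lemmas 3d and 4a give $\|a-\lambda-X\|_G^2=O_P(T/L)$. By (4.4), $1/(1+v)\le C(1+\vartheta)$, and $[a-\lambda-X]$ is bounded at the counts. The bounds on $J_1$ and $\|D\|_*$ now follow from Lemma 3a, (4.6) and (4.7).

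If $c=\infty$, then $s^\circ=0$ and $a\ge\kappa\lambda/2$, so (4.2) follows from (4.7). Suppose that $c<\infty$, and write $\tilde s=s-s^\circ$. By (4.7) and Lemma 4b,

$$\sum_{b\notin A^+}\lambda_b|\tilde s_b|=O_P(\varepsilon T/L),\qquad\sum_{b\notin A}\lambda_b|\tilde s_b|=O_P(\varepsilon T). \tag{4.8}$$

Now return to (4.3). By (4.4), (4.5), (4.7) and (3.6), simultaneously for all $\mu$ with $|\mu_b|\le C\lambda_b$,

$$|\tilde s\cdot\mu|\le O_P\big(\sqrt{\varepsilon T/L}\big)\|\mu\|_G+O_P(\varepsilon T/L).$$

Let $b^+$ be the right neighbor of $b$. For a set $A'$ of core boxes and arbitrary signs, take

$$\mu=k^{-2}\sum_{b\in A'}\pm(e_b-e_{b^+}).$$

The function $g$ is bounded below on the lines meeting these boxes, and $|1-e^{2\pi i\xi_1}|^2\sum_jS(\xi+j)/|\xi+j|$ is bounded. The slice theorem therefore gives $\|\mu\|_G^2\le C|A'|/k^3$. Choosing the signs suitably,

$$k^{-2}\sum_{b\in A'}|\tilde s_b-\tilde s_{b^+}|\le O_P\Big(\sqrt{\frac{\varepsilon T|A'|}{Lk^3}}+\frac{\varepsilon T}L\Big). \tag{4.9}$$

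For $b\in A\setminus A_2$, the neighbor $b^+$ is outside $A^+$. Since $|A|=O_P(nT)$ and $n\asymp k^3L$, (4.8) and (4.9) show that these boxes contribute $O_P(\sqrt\varepsilon\,T)$ to (4.2).

For $b\in A_2$, telescope along its run to the first box outside $A^+$. Each difference and each endpoint is used at most $2L$ times. Since $|A_2|/n$ is negligible, these boxes contribute $O_P(\varepsilon T)$.

The sum in (4.2) is thus $O_P(\sqrt\varepsilon\,T)$. It does not depend on $\varepsilon$, so it is $o_P(T)$. ∎

## V. THE ERROR OF A REGIONAL TOTAL

*Proof of Theorem 2.* Write $\simeq$ for equality up to $o_P(n^{-1/2}+T)$. By (2.1) and Lemmas 3b and 6,

$$\eta^2\sqrt L\,(\|X\|_*+\|D\|_*)\simeq0. \tag{5.1}$$

Since $\psi_b$ is the integral of $wp_b$ over all lines, the bound on $J_0$ gives $\psi\cdot(\hat\lambda-\lambda)\simeq\int wvg\,dl$.

We may replace $w$ by $[\phi]$. Indeed, by (1.4), the change is $O_P(1/(k\sqrt n))$ on the part $[X]$ of $v$. On the part $[D]$ it is at most $C\|D\|_*/k\simeq0$, because $nT=o(k^2)$. The replacement changes the right side of (1.8) by less than its error term. So let $w=[\phi]$. Then

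$$\psi\cdot(\hat\lambda-\lambda)\simeq Z\cdot\phi+\phi^TGD. \tag{5.2}$$

Substitute $y=v-v^2/(1+v)$ in (4.1). For any vector $\mu$, random or not, with $|\mu_b|\le C\lambda_b$, we get

$$\mu^TGD\simeq s\cdot\mu-\int[\mu]v\,d\tilde Y+\int[\mu]\frac{v^2}{1+v}\,dY. \tag{5.3}$$

The first-order Taylor expansion of $t^2/(1+t)$ about $t=[X]$, evaluated at $v$, has the exact remainder $[D]^2/((1+[X])^2(1+v))$. Using the analogue of (4.4) for $[D]$, we find that at every count

$$\frac{v^2}{1+v}=[X]^2+2[X][D]+O\Big(|[X]|^3+\frac{[D]^2}{1+v}\Big)=O\Big([X]^2+\frac{[D]^2}{1+v}\Big). \tag{5.4}$$

We use (5.3) twice. First take $\mu=\phi$, and put $Z^w=\int w(p/g)\,d\tilde Y$. The remainder in (5.4) integrates to $O_P(\eta^3+J_1)\simeq0$. In its two main terms, Lemma 3c and (5.1) allow us to replace $dY$ by $g\,dl$. Therefore

$$\phi^TGD\simeq s\cdot\phi+(X^TG^wX-Z^w\cdot X)+F^TGD,\qquad F=H(2G^wX-Z^w). \tag{5.5}$$

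The two terms in parentheses can each be of order $k^2/n$, which is too large, but they cancel. With $W=\int w\alpha\alpha^Tg\,dl$, their difference is the double integral of the kernel $\alpha(l)^T(W-w(l')I)\alpha(l')$. Its mean is

$$n^{-1}\Big(\operatorname{tr}W-\int w|\alpha|^2g\,dl\Big)=0 .$$

By (2.5) its variance is $O(k^2/n^2)$, so the difference is $\simeq0$.

The vector $F$ is a linear statistic, with $\alpha'=(2W-wI)\alpha$. By Lemma 3b we may take $\mu=F$ in (5.3). The first integral is $\simeq0$ by Lemma 3c and (5.1). The second is $O_P(\eta^3+J_1)$ by (5.4) and Lemma 3b. Thus $F^TGD\simeq s\cdot F$. Combining this with (5.2), (5.5) and (4.2),

$$\psi\cdot(\hat\lambda-\lambda)\simeq\int w\,d\tilde Y+s^\circ\cdot(\phi+F). \tag{5.6}$$

The last term vanishes if $c=\infty$, so let $c<\infty$. We have $\operatorname{Cov}(F_b,X_b)=(HG^wH)_{bb}/n$. Hence $F_b=\bar w_bX_b+F_b'$, where $F_b'$ is uncorrelated with $X_b$. On the core, $\operatorname{Var}F_b'\le C_1\sigma_b^2$.

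Fix $\varepsilon>0$, and take $\varepsilon'>0$ much smaller than $\varepsilon^2$. The event

$$X_b\le-(1-\varepsilon')\lambda_b,\qquad|F_b'|\ge\varepsilon\lambda_b$$

is rare. Indeed, it forces one of the variables $-X_b\pm\varepsilon F_b'/C_1$ to reach $(1-\varepsilon'+\varepsilon^2/C_1)\lambda_b$. These variables have variance at most $(1+\varepsilon^2/C_1)\sigma_b^2$ and jumps $O(k^{-1/8}\sigma_b)$, so Bernstein's inequality applies.

By Lemma 3d and (2.4), only $O_P(k)$ boxes have $|X_b-X_b^\circ|>\varepsilon'\lambda_b$. By (3.4), these boxes make a negligible contribution to (5.6). So do the boxes at which the event above or (R3) occurs. Every other box with $s_b^\circ>0$ has

$$F_b=-\bar w_b\lambda_b+O(\varepsilon\lambda_b).$$

For bounded deterministic weights $m_b$, (3.2) bounds the variance of $\sum m_b\lambda_bs_b^\circ$ by $CL\nu/n^2=o(T^2)$. The sum of $q_b/n$ over outer and edge boxes is negligible. So (3.3) gives

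$$\sum_bm_b\lambda_bs_b^\circ=\frac1n\sum_bm_bq_b+o_P(T). \tag{5.7}$$

Take $m_b=\chi(x_b)-\bar w_b$ and let $\varepsilon\to0$. This proves (1.8) with the short lines omitted.

Restoring the short lines changes $G$ and $G^w$ by matrices of rank $O(kL)$. Hence it changes $H$ and $HG^wH$ by matrices of rank $O(kL)$ and norm $O(1/k)$. Apart from $O(k^{5/4}L)$ boxes, their diagonal entries change by at most $k^{-5/4}$. At the other core boxes, $q_b$ changes by a factor $1+o(1)$ and $\bar w_b$ changes by $o(1)$. Off the core, $q_b$ can only decrease. Thus $\nu$ and the sum in (1.8) change by $o(k^{3/2}+\nu)$, while $\int w\,d\tilde Y$ changes by $o_P(n^{-1/2})$. ∎

*Proof of Theorem 1.* The law of $\sqrt n\int w\,d\tilde Y$ tends to $N(0,\tau_\psi^2)$. So (1.8) gives efficiency when $\nu=o(\sqrt n)$.

For the converse, choose a smooth $\chi\ge0$ that vanishes on $|x|\le r_0$ and is positive on the unit circle. Define $w$ and $\psi$ by (1.3); they are smooth by Appendix I. A fixed fraction of every chord lies where $\chi$ is bounded below. Hence $w\ge1/C$, and so $\bar w_b\ge1/C$. The bias term in (1.8) therefore lies between $-C\nu/n$ and $-\nu/(Cn)$, up to $o(T)$. This rules out efficiency unless $\nu=o(\sqrt n)$, and proves a).

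For finite $c$, (3.1) and (R1) give

$$\nu=k^{2-c/(2M)+o(1)}+o(k^{3/2}),\qquad\sqrt n=k^{3/2+o(1)}.$$

For $c=\infty$ we have $\nu=o(k^{3/2})$. Parts b) and c) follow.

For d), suppose that $\nu\ge\sqrt n/C$ along a subsequence. Since $s_b=0$ wherever $\hat\lambda_b>0$, (4.2) and (5.7) give

$$\sum_{\hat\lambda_b=0}\lambda_bs_b^\circ=(1+o_P(1))\,\nu/n .$$

By (3.3), $\sum_b(\lambda_bs_b^\circ)^2=O_P(\nu/n^2)$. Cauchy–Schwarz shows that $\nu$ divided by the number of empty boxes is $O_P(1)$. That number therefore cannot be $o_P(\sqrt n)$. ∎

## APPENDIX I

We prove here the two facts that concern only the geometry of the disk.

*Solution of (1.3).* For smooth $\varphi$, the chord average is

$$\bar\varphi=\frac{K\varphi}{2\rho}=\frac12\int_{-1}^1\varphi(r\omega+t\rho\omega^\perp)\,dt .$$

It is even in $\rho$, and so is smooth in $(r,\theta)$ up to $r=\pm1$. In particular, a smooth $\chi$ gives smooth $w=\overline{\chi f}/\bar f$ and $\psi=K^*w$.

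Conversely, we use the singular value decomposition given in [3]. Chord averaging maps the orthonormal Zernike polynomial with indices $(j,m)$, where $|m|\le j$ and $j-m$ is even, to $(j+1)^{-1/2}$ times the function $U_j(r)e^{im\theta}$ normalized in $L^2(2\rho\,dl)$. Here $U_j$ is the Chebyshev polynomial of the second kind. The adjoint map is $K^*$.

In Zernike coefficients, (1.3) reads $\mathsf S\mathsf T\mathsf S(\chi f)=\psi$. The matrix $\mathsf S$ is diagonal with entries $(j+1)^{-1/2}$. The matrix $\mathsf T$ is the compression of multiplication by $1/\bar f$, so it is bounded and boundedly invertible. Substituting $r=\cos t$ expresses its entries through Fourier coefficients of a smooth function on the torus. They therefore decay faster than any power of $|j-j'|+|m-m'|$.

Jaffard's theorem [15] states that an invertible matrix on a subset of $\mathbb Z^2$, with off-diagonal decay of any given order greater than $2$, has an inverse with the same decay. So $\mathsf T^{-1}$ preserves rapidly decreasing sequences. By the Jackson and Markov inequalities, these are exactly the Zernike coefficient sequences of functions in $C^\infty(\bar\Omega)$. Thus (1.3) has a unique smooth solution.

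*Proof of Lemma 2.* For $\mu\in\ell^2(\mathbb Z^2)$, let $F_\mu$ be the corresponding step function on unit squares. The slice theorem gives

$$Q_x(\mu):=\int_0^\pi\!\!\int_{\mathbb R}\frac{(KF_\mu)^2}{g_x(\omega)}\,\frac{dr\,d\theta}\pi=\int_{[-\frac12,\frac12]^2}|\hat\mu|^2\Gamma_x\,d\xi .$$

Hence $2\mu_0-Q_x(\mu)\le V(x)$. For $x\in\Omega$ the weight $\Gamma_x$ is integrable, and $V(x)$ is the supremum of $2\mu_0-Q_x(\mu)$ over finitely supported $\mu$. In the same way,

$$kH_{bb}=\max_\mu\big(2\mu_b-\|\mu\|_G^2/k\big). \tag{A1}$$

Suppose that $x_b\to x\in\bar\Omega$ along nonedge boxes. The maximizers in (A1) are bounded in Euclidean norm, by (2.4). Magnify their step functions by the factor $k$ about $x_b$, normalized to take the value $\mu_{b'}$ on an ordinary square $b'$. They are bounded in $L^2$, and so are their line transforms, by the estimate on short lines in Lemma 1.

A subsequence converges weakly to some $F_\mu$. By the slice theorem, its transforms converge weakly to $KF_\mu$. The magnified weights $1_{\rho>\rho_0}/g$ converge almost everywhere to $1/g_x(\omega)$. Truncating the weights and using weak lower semicontinuity of the norm, we get

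$$\limsup kH_{bb}\le V(x). \tag{A2}$$

If $x\in\Omega$ and $\mu$ has finite support, the translate of $\mu$ to $b$ satisfies $\|\mu\|_G^2/k\to Q_x(\mu)$. So (A1) gives $kH_{bb}\to V(x)$. Normalizing a nearly optimal $\mu$ by $\mu_0=1$ gives $d^b$, and (2.4) bounds $|d^b|$. Compactness makes both statements uniform on compact subsets of $\Omega$.

The function $V$ is positive and continuous in $\Omega$, since $g_x(\omega)$ is. It is upper semicontinuous on $\bar\Omega$, because $\Gamma_x\ge1/C$ and $\Gamma_x$ is lower semicontinuous in $x$. In view of (A2), it remains to show that $V/f^2$ cannot attain its maximum on the circle.

Let $|x|=1$ and $x'=(1-t)x$. If $\xi$ makes the angle $\theta$ with $x$, the smoothness of $\bar f$ gives

$$g_{x'}(\xi)\ge(1-Ct)\,g_x(\xi)\,(1+t\cot^2\theta)^{1/2}.$$

So $(1-Ct)\Gamma_{x'}\le\Gamma_x$ everywhere. For $\sqrt t\le\beta\le1/4$, consider the sector $1/4<|\xi|<1/2$, $\beta<\theta<2\beta$. There the term $j=0$ of (1.7) improves the inequality to

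$$(1-Ct)\Gamma_{x'}\le\Gamma_x-t/(C\beta^3). \tag{A3}$$

The $j$th term of $\Gamma_x$ is at most

$$\frac C{(1+j_1^2)(1+j_2^2)\,|x^\perp\cdot(\xi+j)|}.$$

Summing $2/3$ powers shows that the mean of $\Gamma_x^{2/3}$ over the sector is at most $C\beta^{-2/3}$. Hence $\Gamma_x\le C/\beta$ on half of the sector, whose area is of order $\beta$.

By (A3), each dyadic $\beta$ contributes at least $t/C$ to $V(x')/(1-Ct)-V(x)$. The total gain is at least $t\log(1/t)/C$. Since $f$ is Lipschitz, $V/f^2$ is larger at $x'$ than at $x$ for small $t$. ∎

## APPENDIX II

We use two published inequalities. The first is the matrix Bernstein inequality [16], applied conditionally on the total count. Let $\mathsf A(l)$ be deterministic $B\times B$ matrices with $\|\mathsf A\|\le a_1$. Suppose that $\int\mathsf A\mathsf A^Tg\,dl$ and $\int\mathsf A^T\mathsf Ag\,dl$ have norm at most $a_2$. Then

$$\Big\|\int\mathsf A\,d\tilde Y\Big\|=O_P\big(\sqrt{a_2L/n}+a_1L/n\big). \tag{B1}$$

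The second is due to Bonis [17, Theorem 1]. Let $\Xi$ be a centered random vector in $\mathbb R^B$ with identity covariance and finite fourth moment. The normalized sum of $n$ independent copies can be coupled with a standard normal vector so that the mean squared distance is at most

$$C\sqrt B\,\big\|\mathbb E\,\Xi\Xi^T|\Xi|^2\big\|_{\rm HS}/n, \tag{B2}$$

where $C$ is absolute and the norm is the Hilbert–Schmidt norm.

*Proof of Lemma 3.* For a), apply (B1) to the rank-one forms $[\mu]^2$ and $g[\mu]^2$, in coordinates orthonormal for $\|\cdot\|_G$ and $\|\cdot\|_*$ respectively. By (2.4), we may take $a_1=a_2=Ck^2/\rho_0$. Both deviations tend to zero.

For b), the bound on $\|F\|_G$ follows from its second moment. The entry $F_b$ has variance at most $C\sigma_b^2$ and jumps $O(k^{-1/8}\sigma_b)$. Bernstein's inequality gives $|F_b|\le C\sigma_b\sqrt L\le C\lambda_b$ for all $b$.

At a fixed line, $[F]$ has variance at most $C\eta^2/\rho$ and jumps $O(k^{-1/8}\eta/\sqrt\rho)$. Its fourth moment is therefore $O(\eta^4/\rho^2)$, and it exceeds $L\eta/(2\sqrt\rho)$ in modulus with probability at most $2e^{-L^2/C}$. Adding a count at that line changes $[F]$ by $O(\eta^2/\rho)$. The Mecke formula [12] and $\int g\rho^{-2}dl\le C$ give the remaining claims.

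For c), the integral equals $\mu\cdot\int w[F](p/g)\,d\tilde Y$. Each entry of the random vector is a double integral. By (2.5) and (2.2), the variances of the entries sum to at most

$$\frac C{n^2}\int\frac{|p|^2}g\,\frac{k^2}\rho\,dl\le Ck\eta^4 .$$

By (2.4), the centered vector contributes $O_P(\eta^2)\|\mu\|_*$. The mean contributes

$$\frac1n\Big|\int w\,(\alpha\cdot\alpha')\,P\mu\,dl\Big|\le C\eta^2\Big(\int\rho^{-2}dl\Big)^{1/2}\|\mu\|_*\le C\eta^2\sqrt L\,\|\mu\|_* .$$

For d), write $N$ as a sum of $n$ independent processes of intensity $g$. Let $\Xi$ be the centered integral of $\alpha$ against one of them. Then

$$\mathbb E\,\Xi\Xi^T|\Xi|^2=(B+2)I+\int\alpha\alpha^T|\alpha|^2g\,dl .$$

The last matrix is the compression of multiplication by $|\alpha|^2$ to the span of the entries of $\alpha$. Its squared Hilbert–Schmidt norm is therefore at most $\int|\alpha|^6g\,dl\le Ck^6L$. Apply (B2) and divide by $n$. ∎

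*Proof of Lemma 5.* If $c=\infty$, then $y^\circ=[X]$ and Lemma 3 suffices. Let $c<\infty$. Since $\mathbb Es_b^\circ\le Cq_b\sqrt{k/n}$, Lemma 1 gives

$$\sup|\zeta|\le Cq_*,\qquad\int\zeta^2dl\le Cq_*\nu/n .$$

With Lemmas 3b and 4c, this proves everything except (3.6).

The part $[X]$ of $y^\circ$ is covered by Lemma 3c. The vector $\int\zeta(p/g)\,d\tilde Y$ has mean squared length at most $C(k^3/n)\int\zeta^2dl\le Ck\eta^4$. So $\zeta$ contributes $O_P(\eta^2)\|\mu\|_*$.

The vector $h$ depends on the data through the coupling, so it requires a bound uniform over vectors. Define

$$\|\mu'\|_\dagger^2=\int[\mu']^2dl+k\sum_b\frac{\mu_b'^{\,2}}{1-|x_b|}.$$

By (3.2), $\operatorname{Var}(\mu\cdot h)\le Cq_*|\mu|^2/(nk)$ for every fixed $\mu$. Hence $\mathbb E\|h\|_\dagger^2\le Cq_*\eta^2L$.

A line meets only boxes with $1-|x_b|\le\rho^2+C/k$. Also $1/(k\rho_0^2)\le k^{3\delta}$ for large $k$, because $n\asymp k^3L$. Thus (2.2) and (2.4) give

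$$[\mu']^2\le Ck^{2+3\delta}\rho\,\|\mu'\|_\dagger^2,\qquad[\mu]^2\le Ck^2\rho^{-1}\|\mu\|_*^2 .$$

Apply (B1) to the bilinear form $[\mu][\mu']$, in coordinates orthonormal for $\|\cdot\|_*$ and $\|\cdot\|_\dagger$. We have

$$\int\rho[\mu]^2g\,dl\le C\|\mu\|_*^2,\qquad\int\rho^{-1}[\mu']^2g\,dl\le C\|\mu'\|_\dagger^2,$$

so we may take $a_1=a_2=Ck^{2+3\delta}$. Uniformly in $\mu$,

$$\Big|\int[\mu][h]\,d\tilde Y\Big|\le O_P(\eta k^{2\delta})\|\mu\|_*\|h\|_\dagger\le O_P\big(\eta^2k^{2\delta-\gamma/2+o(1)}\big)\|\mu\|_* .$$

Since $2\delta<\gamma/2$, this proves (3.6). ∎

## REFERENCES

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging*, vol. MI-1, pp. 113–122, 1982.

[2] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[3] I. M. Johnstone and B. W. Silverman, "Speed of estimation in positron emission tomography and related inverse problems," *Ann. Statist.*, vol. 18, pp. 251–280, 1990.

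[4] P. J. Bickel and Y. Ritov, "Estimating linear functionals of a PET image," *IEEE Trans. Med. Imaging*, vol. 14, pp. 81–87, 1995.

[5] A. Kuruc, "Estimation of smooth integral functionals in emission tomography," *Proc. SPIE*, vol. 2570, 1995.

[6] F. O'Sullivan, "A study of least squares and maximum likelihood for image reconstruction in positron emission tomography," *Ann. Statist.*, vol. 23, pp. 1267–1300, 1995.

[7] J. A. Fessler, "Mean and variance of implicitly defined biased estimators (such as penalized maximum likelihood): Applications to tomography," *IEEE Trans. Image Processing*, vol. 5, pp. 493–506, 1996.

[8] S. Portnoy, "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *Ann. Statist.*, vol. 16, pp. 356–366, 1988.

[9] C. Cloquet and M. Defrise, "MLEM and OSEM deviate from the Cramer–Rao bound at low counts," *IEEE Trans. Nucl. Sci.*, vol. 60, pp. 134–143, 2013.

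[10] C. Pouchol and O. Verdier, "The ML-EM algorithm in continuum: Sparse measure solutions," *Inverse Problems*, vol. 36, 035013, 2020.

[11] Q. Han, "Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions," arXiv:2201.08435, 2022.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge: Cambridge Univ. Press, 2017.

[13] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, vol. 55, pp. 2183–2202, 2009.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford Univ. Press, 2013.

[15] S. Jaffard, "Propriétés des matrices 'bien localisées' près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, pp. 461–476, 1990.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

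[17] T. Bonis, "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem," *Probab. Theory Related Fields*, vol. 178, pp. 827–860, 2020.
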